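# Coalitions with Private Coins: Winning Probabilities Are Uncomputable Even When the State Is Public

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $A$-cast systems of Belardinelli, Boureanu, Dima and Malvone, outsiders can only broadcast to a coalition $A$. This makes the abilities of $A$ decidable under pure strategies. Collusion attacks, however, are randomised, and they are judged by their probability of success. We show that this probability cannot be computed when the members of $A$ toss independent private coins and remember their own actions.

The obstacle is present without any hidden state. Consider finite deterministic game structures with three agents, each of whom observes the whole state but only her own action. There is a constant $\varepsilon_0>0$ such that no algorithm can tell whether the reachability value of a coalition of two is at least $\frac12+\varepsilon_0$ or at most $\frac12-\varepsilon_0$. The proof embeds every probabilistic automaton in such a structure, preserving its value up to an affine map. We also show that almost-sure reachability is undecidable when the two members have the same partial view of the state and the outsider sees everything.

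## 1 Introduction

### Collusion Is a Matter of Probability

Belardinelli, Boureanu, Dima and Malvone [3] propose to verify security against collusion with logics of strategic ability. Their example is terrorist fraud, in which a dishonest prover and an accomplice cooperate against a verifier. For this purpose they introduce *$A$-cast systems*. Agents in a coalition $A$ may keep private data, but whatever an outsider shows to one member of $A$ is shown to all of them.

Their key lemma says that, once the initial state and the coalition's strategy are fixed, the members of $A$ have no uncertainty about each other. It relies on strategies being pure. Each member can recompute what her partners did, even if she did not see it.

Security analysis needs more than pure strategies. Attackers guess, and a protocol such as that of Hancke and Kuhn [20] only promises that they rarely succeed. One would therefore like to compute the best probability with which a coalition can reach its goal.

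A private coin cannot be recomputed by a partner, so the lemma of [3] no longer applies. One might still expect an algorithm in the simplest case, where there is one initial state and everybody sees the whole state at all times.

In this paper, *we show that no algorithm approximates the winning probability of a two-member coalition in this case, provided that each agent observes only her own actions and the members have no common source of randomness.*

## 2 Context & Contribution

**Context on pure strategies.** Model checking alternating-time temporal logic (ATL) is decidable when states are observed [1]. It is undecidable under imperfect information and perfect recall [16, 25]. The known remedies restrict how information about the state reaches the coalition. They include hierarchical information [7, 17], public actions [4] and the $A$-cast condition [3].

**Context on randomised strategies.** Probabilistic versions of ATL usually treat a coalition as one player [21]. With observed states, this gives a two-player concurrent game, whose value can be compared effectively with any rational [15]. Brice, Henzinger, Montaseri, Shafiee and Thejaswini [11, 12] recently removed the assumption of shared randomness. They show that the threshold problem for reachability remains decidable [11]. In their setting, each player randomises afresh as a function of a history common to all players.

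We let each agent also remember what she herself did. Equivalently, each agent privately draws one ordinary ATL strategy at random.

### Contribution

**I. Public states.** From a probabilistic automaton we construct a deterministic three-agent structure with observed states and unobserved actions. The value of the two-member coalition is an increasing affine function of the automaton's value (Theorem 1). Hence coalition values cannot be approximated within a certain absolute constant (Theorem 2). This constant is very small. For larger coalitions, one cannot even distinguish values near $0$ from values near $1$ (Corollary 1).

**II. A way to keep a secret in a public structure.** In the construction, the outsider remembers the automaton's state, and the coalition holds the key that authenticates it. The difficulty is to stop the coalition from lying about the key. We give a correlation that two separated agents cannot imitate except by reporting it truthfully (Lemma 3). The probability of a lie is at most a constant times the probability of being caught. This linear bound lets the simulation run for arbitrarily many rounds with no loss.

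**III. Almost-sure abilities.** Suppose that the two members have the same partial view of the state and the outsider sees everything. Then it is undecidable whether the coalition wins with probability one (Theorem 3). So the decidability result of [3] does not extend to almost-sure winning with private coins.

**Structure.** Section 3 recalls game structures and probabilistic automata. Section 4 adds private coins. Sections 5 and 6 prove the results on public states and on almost-sure winning. Section 7 draws consequences for the analysis of collusion, and Section 8 discusses related work.

## 3 Background on Game Structures and Probabilistic Automata

**Definition 1 (iCGS).** A *concurrent game structure with imperfect information* $M$ consists of:

- finite sets $Ag$ of agents and $S$ of states, with one initial state;
- for each agent $a$, an equivalence relation $\sim_a$ on $S$;
- for each agent $a$ and state $s$, a finite nonempty set of enabled actions, which depends only on the $\sim_a$-class of $s$;
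- a deterministic transition function $\tau$, mapping a state and a joint enabled action to a state;
- an absorbing state $\mathsf{goal}$.

Throughout, $Ag=A\cup\{e\}$. The members of $A$ are the *insiders*, and $e$ is the outsider, Eve. Except in Corollary 1, $A=\{1,2\}$.

We call $M$ *public* if every $\sim_a$ is the identity. This is the usual perfect-information model of ATL. We call $M$ *common-view* if all insiders have the same relation $\sim_a$. A *pure strategy* of $a$ maps each sequence of $\sim_a$-classes of states to an enabled action.

A *probabilistic automaton* $\mathcal P$ has a finite state set $Q$, a finite alphabet $\Sigma$, a rational initial distribution, a rational stochastic matrix for each letter, and final states $F\subseteq Q$. We write $\mathcal P(w)$ for the probability of being in $F$ after reading $w$, and put $\mathrm{val}(\mathcal P)=\sup_w\mathcal P(w)$.

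We use the following published result.

**Fact 1 (Blondel and Canterini [9]).** For some fixed number of states, the following problem is undecidable. Given a probabilistic automaton $\mathcal B$ with that many states and a rational $\theta\in[0,1]$, is there a word $w$ with $\mathcal B(w)>\theta$?

The next lemma is a known amplification [14, 18]. We include the argument to keep track of the number of states.

**Lemma 1.** There is a constant $d$ such that no algorithm distinguishes $d$-state probabilistic automata of value $1$ from those of value at most $\frac12$.

*Proof.* Take $\mathcal B$ and $\theta$ as in Fact 1. Modify $\mathcal B$ so that it starts as before with probability $\frac12$, in an accepting sink with probability $\frac{1-\theta}2$, and in a rejecting sink with probability $\frac\theta2$. This reduces the problem to $\theta=\frac12$.

The automaton $\mathcal P$ reads a sequence of blocks $w_1\#\cdots\#w_n\,\square$, where $\#$ and $\square$ are new letters. At the start of each block it tosses a fair coin, and it runs $\mathcal B$ afresh on each $w_i$. On reading $\square$, it moves:

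- to an accepting sink, its only final state, if the coin showed heads and all $n$ runs accepted;
- to a rejecting sink, if the coin showed tails and all $n$ runs rejected;
- to the start of a new block otherwise.

It stores only a state of $\mathcal B$, the coin and one flag.

If $\mathcal B(w)\le\frac12$ for all $w$, each block is at least as likely to reject as to accept, so $\mathrm{val}(\mathcal P)\le\frac12$. If $p=\mathcal B(w)>\frac12$, repeat a block made of $n$ copies of $w$. The acceptance probability approaches $p^n/(p^n+(1-p)^n)$, which tends to $1$ with $n$. ∎

## 4 Agents with Private Coins

**Definition 2 (Randomised strategies and value).** The *observation* of agent $a$ after a finite play is the sequence of $\sim_a$-classes of its states, together with the actions of $a$ herself. A *strategy* $\sigma_a$ maps each observation to a distribution over enabled actions. Different agents sample their actions independently. The *value* of $M$ is

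$$\mathrm{val}(M)=\sup_{(\sigma_a)_{a\in A}}\ \inf_{\sigma_e}\ \Pr(\text{the play reaches }\mathsf{goal}).$$

The coalition *wins almost surely* if some $(\sigma_a)_{a\in A}$ makes this probability $1$ for every $\sigma_e$.

Every agent has perfect recall. By Kuhn's theorem for infinite plays [2], nothing changes if agents may also keep private random notes. Nor does anything change if each agent instead draws one pure strategy privately at the start.

**Example 1.** In a first step each insider chooses a bit, and the next state displays their exclusive-or. In a second step all three agents choose a bit. The coalition wins if its two bits agree and differ from Eve's.

Insiders who randomise afresh in the second step can guarantee only $\frac14$. Insiders who choose uniformly in the first step, and remember their choices, both learn agent 1's first bit, while Eve does not. Playing that bit guarantees $\frac12$. So a public structure can create shared secrets, a phenomenon familiar from repeated games [19, 22].

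**Remark 1.** Every common-view iCGS, and hence every public one, can be written as an $A$-cast system in the syntax of [3], using two steps per move. Each agent writes her action into atoms that she owns and shows them only to a referee. The referee is an extra outsider with exactly one enabled command in every state. It computes the next state and shows each agent her class of that state, using the same atoms for all insiders. No outsider ever treats two insiders differently. Agents in [3] always see their own atoms, so recall of one's own actions is already part of that model.

It is convenient to allow chance moves and payoffs in constructions. A *game with chance and payoffs* is a public three-agent structure with two changes. Transitions are rational distributions over states. In place of $\mathsf{goal}$, some absorbing states carry rational payoffs in an interval $[g_0,g_1]$ with rational endpoints $g_0<g_1$. A play that reaches none of these states has payoff $g_0$. The value is defined as above, using expected payoff.

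**Lemma 2.** From a game with chance and payoffs of value $v$, one can compute a public iCGS with the same agents and with value $(v-g_0)/(g_1-g_0)$.

*Proof.* Replace each payoff $g$ by a lottery that leads to $\mathsf{goal}$ with probability $(g-g_0)/(g_1-g_0)$, and otherwise to a sink $\mathsf{lose}$.

Chance is then removed in the standard way [13]. For a suitable $N$, write every transition as a deterministic function of the state, the joint action and a uniform $\rho\in\mathbb Z_N$. Let agent 1 and Eve include numbers $\rho_1,\rho_e\in\mathbb Z_N$ in their actions, and put $\rho=\rho_1+\rho_e$.

Suppose that one of these two agents always draws her number uniformly and never uses it again. Then each $\rho$ is uniform and independent of all other choices made so far. The other agent's numbers are merely private notes.

Thus the coalition keeps any guarantee it had in the game with chance, by drawing $\rho_1$ uniformly. Conversely, any coalition strategy in the deterministic structure can be read as a strategy with private notes in the game with chance. Eve can reproduce any reply to it by drawing $\rho_e$ uniformly. ∎

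## 5 Coalitions in Public Structures

Fix a probabilistic automaton $\mathcal P$ with state set $Q$, and let $d=|Q|$. We want the coalition to choose a word without seeing the run of $\mathcal P$. A public structure cannot hide that run, so we hand the current state to Eve and ask her to return it in the next round.

Eve is kept honest by a key that agent 1 holds. Agent 1 is kept honest by agent 2. Their reports must be consistent and also unpredictable to Eve, and we shall see that only true reports can be both.

### Cards and positions

Let $m=8(2^d+1)$. A *position* is an element of the cycle $\mathbb Z_m$.

**Definition 3 (Cards, deals and tests).** The *cards* are the following sets of positions:

- the *links* $L_j=\{j,j+1\}$, for $j\in\mathbb Z_m$;
- the *marker* $\{0,2,5\}$;
- the *key cards* $\{8i,8i+2,8i+4,8i+6\}$, for $1\le i\le2^d$.

We index the key cards as $C_z$, by the functions $z:Q\to\{0,1\}$.

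A *deal* is a pair $(c,j)$ of a card $c$ and a position $j\in c$. Let $r$ be the number of deals. The *tests* are the deals $(L_j,j)$, for $j\in\mathbb Z_m$, and the deal $(\{0,2,5\},0)$.

No card is contained in another. Put

$$\kappa=\frac1{2r^2},\qquad K=4\kappa^{-m-1}.$$

In the next lemma, agent 1 holds $c$ and reports $c'$, while agent 2 holds $j$ and reports $j'$. The matrices $X$ and $Y$ need not be stochastic, because the insiders may have disclosed partial information about what they hold. Brackets $[\cdot]$ denote indicators.

**Lemma 3 (Rigidity).** Let $X$ and $Y$ be nonnegative matrices, indexed by cards and by positions respectively, such that

$$\mu(c,j,c',j')=X(c,c')\,Y(j,j')\,[j\in c]$$

is a probability distribution. Suppose that $(c',j')$ equals each test with probability at least $\frac1{2r}$. Then

$$\mu(c'\ne c)\le K\cdot\mu(j'\notin c').$$

*Proof.* Let $\varphi=\mu(j'\notin c')$. The claim is trivial if $K\varphi\ge1$, so assume $\varphi<\kappa^{m+1}/4$.

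There are $r$ deals. Hence, for each test, some quadruple $(c,j,c',j')$ that reports this test has mass at least $\kappa$. For the test $(L_i,i)$, choose such a quadruple $(\alpha_i,\beta(i),L_i,i)$, and put

$$x_i=X(\alpha_i,L_i),\qquad y_i=Y(\beta(i),i).$$

Then $\beta(i)\in\alpha_i$ and $x_iy_i\ge\kappa$. Whenever $\beta(j)\in\alpha_i$, the product $x_iy_j$ is the mass of $(\alpha_i,\beta(j),L_i,j)$. Therefore

$$\beta(j)\in\alpha_i\quad\Longrightarrow\quad x_iy_j\le1,\ \text{ and }\ x_iy_j\le\varphi\ \text{ if } j\notin L_i. \tag{1}$$

*Step 1: $\beta$ is a permutation.* Suppose that $\beta(i)=\beta(j)$ with $i\ne j$. Then (1) applies to both $x_iy_j$ and $x_jy_i$. Since $m\ge3$, we have $j\notin L_i$ or $i\notin L_j$. So

$$\kappa^2\le(x_iy_i)(x_jy_j)=(x_iy_j)(x_jy_i)\le\varphi,$$

which is a contradiction.

*Step 2: the $y_i$ are comparable.* Draw an arrow $i\to j$ when $j\neq i$ and $\beta(j)\in\alpha_i$. Every card has at least two elements and $\beta$ is onto, so every $i$ has an outgoing arrow. Hence there is a directed cycle of length at most $m$.

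Along an arrow, (1) gives $y_j/y_i\le1/\kappa$, and even $y_j/y_i\le\varphi/\kappa$ unless $j=i+1$. These ratios multiply to $1$ around the cycle. If some arrow of the cycle had $j\ne i+1$, we would get $1\le\varphi\kappa^{-m}$, which is false. So the cycle is $0\to1\to\dots\to m-1\to0$. Following it gives

$$y_i\le\kappa^{-(m-1)}y_j\qquad\text{for all } i,j.$$

*Step 3: reports follow $\beta$.* The number $x_i\sum_{j'}Y(\beta(i),j')$ is the probability of an event. Thus, for all $i$ and $j$,

$$\sum_{j'}Y(\beta(i),j')\le\frac1{x_i}\le\frac{y_i}\kappa\le\kappa^{-m}y_j.$$

This bounds every row sum of $Y$.

Fix cards $c,c'$ with $c\not\subseteq\beta(c')$, and choose $j\notin c'$ with $\beta(j)\in c$. Since $|c|\le4$, the probability of holding $c$ and reporting $c'$ is at most

$$4\kappa^{-m}X(c,c')\,y_j=4\kappa^{-m}\mu(c,\beta(j),c',j).$$

The quadruples on the right are distinct for distinct pairs $(c,c')$, and all of them count towards $\varphi$. Summing gives

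$$\mu\big(c\not\subseteq\beta(c')\big)\le4\kappa^{-m}\varphi<\kappa. \tag{2}$$

*Step 4: $\beta$ is the identity.* By (2), every quadruple of mass at least $\kappa$ satisfies $c\subseteq\beta(c')$. In particular, $\alpha_i\subseteq\beta(L_i)$. The only cards with at most two elements are links, so $\beta$ maps links to links. It is therefore a symmetry of the cycle $\mathbb Z_m$.

The remaining test shows that $\beta(\{0,2,5\})$ contains a card. This set has three elements, no two of them consecutive, so it is the marker itself. The marker cuts the cycle into arcs of lengths $2$, $3$ and $m-5$, which are all different. A symmetry that preserves it must be the identity.

No card is contained in another, so (2) now reads $\mu(c\ne c')\le4\kappa^{-m}\varphi\le K\varphi$. ∎

### The game

Identify each of the following with a cyclic group: the set of cards, the set of positions, and $Q\times\{0,1\}$. In every round, agents 1, 2 and Eve include in their actions *pads* $k_1,k_2,k_e$ from these three groups respectively.

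To *deal for* a state $q\in Q$, chance draws a deal $(c,j)$ uniformly. It sets a *tag* $b=z(q)$ if $c$ is the key card $C_z$, and draws $b\in\{0,1\}$ uniformly otherwise. The next state of the game displays

$$c+k_1,\qquad j+k_2,\qquad(q,b)+k_e.$$

By subtracting their pads, agent 1 learns $c$, agent 2 learns $j$, and Eve learns $(q,b)$. The game itself retains only the three sums.

Let $\Lambda=2rK$.

**Definition 4 (The game $G_{\mathcal P}$).** In round $0$ the agents choose pads, and chance deals for a state drawn from the initial distribution of $\mathcal P$. In each later round the agents choose new pads and, simultaneously:

- agent 1 chooses a card $c'$ and an element $\lambda\in\Sigma\cup\{\mathsf{stop}\}$;
- agent 2 chooses a position $j'$;
- Eve chooses either a *claim* $(q',b')\in Q\times\{0,1\}$, or a test to *audit*.

The first applicable rule determines the outcome.

1. If $j'\notin c'$, the play ends with payoff $-\Lambda$.
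2. If Eve audits a test, the play ends. The payoff is $2r-1$ if $(c',j')$ is that test, and $-1$ otherwise.
3. If $c'=C_z$ and $z(q')\ne b'$, the play ends with payoff $r$.
4. If $\lambda=\mathsf{stop}$, the play ends with payoff $[q'\in F]$.
5. Chance draws a successor of $q'$ under $\lambda$ in $\mathcal P$ and deals for it. The next state consists of $c'$, $j'$, $\lambda$ and the three new sums.

This is a finite game with chance and payoffs in $[-\Lambda,2r]$. Infinite plays have payoff $-\Lambda$. We write $c_t,j_t,q_t,b_t$ for the data dealt just before round $t\ge1$, and $c'_t,j'_t$ for the reports made in round $t$.

**Lemma 4.** The value of $G_{\mathcal P}$ is at least $\mathrm{val}(\mathcal P)$.

*Proof.* Fix a word $w=\lambda_1\cdots\lambda_n$. Let the insiders use fresh uniform pads and report their card and position truthfully. Let agent 1 play the letters of $w$ and then $\mathsf{stop}$. Rule 1 never applies.

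Fix a strategy of Eve, and condition on her observation at the start of round $t$. The insiders' pads are uniform, so all she knows about $(c_t,j_t)$ comes from $(q_t,b_t)$. Each value of the tag has probability $\frac12$. By Bayes' rule:

- each deal whose card is not a key card has conditional probability $1/r$;
- each deal with a card $C_z$ such that $z(q_t)=b_t$ has conditional probability $2/r$.

Let $a_t(q)\in[0,1]$ be the probability that $\mathcal P$ accepts $\lambda_t\cdots\lambda_n$ from $q$. We show by downward induction on $t\le n+1$ that the conditional expected payoff is at least $a_t(q_t)$. Eve has three kinds of action.

*She audits a test.* Tests do not involve key cards, so the expected payoff is $2r\cdot\frac1r-1=1$.

*She makes a claim $(q',b')\ne(q_t,b_t)$.* Some $z$ satisfies $z(q_t)=b_t$ and $z(q')\ne b'$. So rule 3 applies with probability at least $2/r$ and contributes at least $2$. All other cases contribute a nonnegative amount, by rule 4 or the induction hypothesis.

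*She claims $(q_t,b_t)$.* Rule 3 does not apply. If $t=n+1$, the payoff is $[q_t\in F]=a_t(q_t)$. Otherwise the induction hypothesis gives at least the expectation of $a_{t+1}(q_{t+1})$, which is $a_t(q_t)$.

The coalition therefore guarantees $\mathcal P(w)$. ∎

For the converse we must exclude the behaviour of Example 1, in which the insiders save a shared secret for later use. This is why rule 5 publishes the reported card.

**Lemma 5.** The value of $G_{\mathcal P}$ is at most $\mathrm{val}(\mathcal P)$.

*Proof.* Fix arbitrary strategies for the insiders. First let Eve be *passive*: she uses fresh uniform pads, always claims $(q_t,b_t)$, and never audits. Write $\Pr_0$ for the resulting distribution on plays.

*The product form.* Let $H_t$ be the event that round $t$ is reached and that $c'_s=c_s$ for all $1\le s<t$. Fix a sequence $h$ of game states that leads to round $t$. Let $u$ and $v$ be sequences of actions of agents 1 and 2 for rounds $0,\dots,t$.

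Given $h$, the sequence $u$ determines $c_1,\dots,c_t$, and $v$ determines $j_1,\dots,j_t$. Likewise, the pairs $(q_s,b_s)_{s\le t}$ determine Eve's pads in rounds $0,\dots,t-1$. The probability of $H_t$ together with $h$, $u$, $v$ and $(q_s,b_s)_{s\le t}$ is the product of the following factors.

- (a) The probabilities of agent 1's actions, times the indicator that her earlier reports and letters agree with $h$ and that $c'_s=c_s$ for $s<t$. This depends only on $(h,u)$.
- (b) The probabilities of agent 2's actions, times the indicator that her earlier reports agree with $h$. This depends only on $(h,v)$.
- (c) The constant $(2d)^{-t}$, for Eve's pads.
- (d) The probability of the path $q_1,\dots,q_t$ in $\mathcal P$ under the letters displayed in $h$.
- (e) For each $s\le t$, the factor $\frac1r[j_s\in c_s]$, times the probability of the tag $b_s$ given $c_s$ and $q_s$.

No further factor is needed. The reports and letters displayed in $h$ exclude rules 1 and 4 in earlier rounds. Rule 3 cannot apply to a true card and a true claim.

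For $s<t$, the card $c_s=c'_s$ is displayed in $h$, so $[j_s\in c_s]$ depends only on $(h,v)$. Summing over the tags and over $q_1,\dots,q_{t-1}$ gives

$$\Pr\nolimits_0(H_t,\,h,\,u,\,v,\,q_t=q)=U_h(u)\,V_h(v)\,[j_t\in c_t]\,\pi_h(q). \tag{3}$$

Here $U_h$ and $V_h$ are nonnegative functions, and $\pi_h$ is the distribution of $\mathcal P$ after reading the letters in $h$.

Suppose that $\Pr_0(H_t,h)>0$, and condition on $(H_t,h)$. Equation (3) has two consequences.

- (i) The conditional law $\mu_h$ of $(c_t,j_t,c'_t,j'_t)$ has the product form required in Lemma 3.
- (ii) The state $q_t$ is independent of $(u,v)$, and it is final with probability $\pi_h(F)\le\mathrm{val}(\mathcal P)$.

*Eve's strategy.* At $h$, Eve audits a test that is reported with $\mu_h$-probability less than $\frac1{2r}$, if $\mu_h$ is defined and there is such a test. Otherwise she acts passively. An audit ends the play, and the decision to audit depends only on $h$. Hence (3) remains valid under this strategy for every $h$ that can still be reached.

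*The payoff.* Call a round *decisive* if it is the first in which the play ends or agent 1 misreports her card. A play without a decisive round has payoff $-\Lambda<0$. Let $g$ be the payoff of the whole play, and let $D_t\subseteq H_t$ be the event that round $t$ is decisive. We claim that

$$\mathbb E\big(g\cdot[D_t]\;\big|\;H_t,h\big)\le\mathrm{val}(\mathcal P)\cdot\Pr(D_t\mid H_t,h). \tag{4}$$

Suppose that Eve audits at $h$. Then $D_t$ is certain, and

$$g\le2r\cdot[(c'_t,j'_t)\text{ is the audited test}]-1.$$

The right side has negative expectation, so (4) holds.

Suppose that she does not audit. Then Lemma 3 applies to $\mu_h$. Put $\varphi=\mu_h(j'_t\notin c'_t)$, and split $D_t$ into three events.

- The reports satisfy $j'_t\notin c'_t$. This contributes $-\Lambda\varphi$.
- We have $j'_t\in c'_t$ and $c'_t\ne c_t$. Whatever happens later, the payoff is at most $2r$. By Lemma 3, this contributes at most $2rK\varphi=\Lambda\varphi$.
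- We have $j'_t\in c'_t=c_t$ and agent 1 stops. This event is determined by $(u,v)$, and the payoff is $[q_t\in F]$. By (ii), it contributes at most $\mathrm{val}(\mathcal P)$ times its probability.

The first two contributions sum to at most zero, which proves (4).

The events "$D_t$ occurs after $h$" are pairwise disjoint. Weighting (4) by $\Pr(H_t,h)$ and summing over $t$ and $h$ gives $\mathbb E(g)\le\mathrm{val}(\mathcal P)$. ∎

### The main results

**Theorem 1.** From a probabilistic automaton $\mathcal P$ one can compute a public iCGS $M$, with two insiders and one outsider, such that

$$\mathrm{val}(M)=\frac{\Lambda+\mathrm{val}(\mathcal P)}{\Lambda+2r}.$$

The positive integers $\Lambda$ and $r$ are computable from the number of states of $\mathcal P$ alone.

*Proof.* By Lemmas 4 and 5, the game $G_{\mathcal P}$ has value $\mathrm{val}(\mathcal P)$. Apply Lemma 2. ∎

**Theorem 2.** There is a constant $\varepsilon_0>0$ such that no algorithm distinguishes

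$$\mathrm{val}(M)\ge\tfrac12+\varepsilon_0\qquad\text{from}\qquad\mathrm{val}(M)\le\tfrac12-\varepsilon_0$$

for public iCGS $M$ with two insiders and one outsider.

*Proof.* Apply Theorem 1 to the automata of Lemma 1. Since $d$ is fixed, so are $\Lambda$ and $r$. The resulting value is either equal to $v_1$ or at most $v_0$, where

$$v_1=\frac{\Lambda+1}{\Lambda+2r},\qquad v_0=\frac{\Lambda+\frac12}{\Lambda+2r}.$$

We have $v_0+v_1>1$, because $\Lambda\ge2r$. Before applying Lemma 2, add an initial lottery that starts $G_{\mathcal P}$ with probability $1/(v_0+v_1)$ and otherwise pays $-\Lambda$. This divides the value of $M$ by $v_0+v_1$. The claim follows with $\varepsilon_0=\frac{v_1-v_0}{2(v_0+v_1)}$. ∎

## 6 Almost-Sure Abilities under Coalition Broadcast

The audits in Section 5 put the coalition at risk, so that construction says nothing about winning with probability one. We now settle this question for common-view structures. The idea is that Eve can make an insider guess a letter. The broadcast message "both guesses were right" then tells each insider something that the other does not know.

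**Theorem 3.** Fix $\varepsilon\in(0,1)$. Consider common-view iCGS with two insiders and an outsider who observes all states and all past actions. No algorithm distinguishes those in which the coalition wins almost surely from those of value at most $\varepsilon$.

*Proof.* Let $T$ be a deterministic Turing machine, started on a blank one-way infinite tape. A halting configuration repeats forever, and a left move in the first cell leaves the head in place. It is undecidable whether the head of $T$ stays in a bounded region. Indeed, any machine can be made to mark a new cell for each step it simulates.

Write configurations as infinite words over an alphabet $\Gamma$, in which a *head letter* also carries the control state. Let $\gamma_0,\gamma_1,\dots$ be the run of $T$. For $x,y\in\Gamma^n$, say that:

- $x$ is *initial* if it is a prefix of $\gamma_0$;
- $x$ is *headless* if it has no head letter;
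- $x\vdash y$ if $x$ has exactly one head letter and $y$ consists of the first $n$ letters of the successor of $x$ padded with blanks.

A finite automaton that reads $x$ and $y$ in parallel can check these conditions, as well as $x=y$.

*The structure.* A play consists of *attempts*. In step $n$ of an attempt, Eve chooses letters $x_n,y_n\in\Gamma$. Simultaneously, agent 1 guesses $x_n$, agent 2 guesses $y_n$, and each insider makes a decision in $\{\mathsf{go},0,1\}$.

If either guess is wrong, a new attempt begins. Otherwise the attempt continues if both decisions are $\mathsf{go}$, and the play moves to a sink $\mathsf{lose}$ if exactly one is. If both decisions are bits, put $x=x_1\cdots x_n$ and $y=y_1\cdots y_n$. The play moves to $\mathsf{lose}$ in each of the following cases, and otherwise to $\mathsf{goal}$:

- the bits differ, and $x=y$ or $x\vdash y$;
- $x$ is initial and agent 1's bit is $0$;
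- $x$ is headless and agent 1's bit is $1$.

States record the state of the checking automaton and the last joint action, and Eve sees them. Both insiders see only one of "new attempt", "running", $\mathsf{goal}$ and $\mathsf{lose}$.

*The head stays in the first $n$ cells.* For $x\in\Gamma^n$, let $\chi(x)=1$ if $x$ has exactly one head letter and the run from $x$, padded with blanks, stays in the first $n$ cells. Otherwise let $\chi(x)=0$. Then $\chi$ is $1$ on the initial word and $0$ on headless words, and $x\vdash y$ implies $\chi(x)=\chi(y)$.

Let each insider guess uniformly, say $\mathsf{go}$ for $n-1$ steps, and then output $\chi$ of her $n$ guesses. The play never reaches $\mathsf{lose}$. Each attempt lasts at most $n$ steps and reaches $\mathsf{goal}$ with probability $|\Gamma|^{-2n}$. So the coalition wins almost surely.

*The head is unbounded.* Fix the insiders' strategies and a history at which an attempt begins. If Eve spells out a pair of configurations, let $W$ be the probability that this attempt ends in $\mathsf{goal}$. Let $E$ be the probability that it ends in $\mathsf{goal}$ or $\mathsf{lose}$. We claim that $W\le E/2$ for some pair of the form $(\gamma_i,\gamma_i)$ or $(\gamma_i,\gamma_{i+1})$. Suppose not.

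During an attempt the insiders observe only "running". So we may let each of them sample all her actions for the attempt in advance, independently of the other. Say that an insider gives the *answer* $(n,b)$ on $\gamma$ if she guesses the first $n$ letters of $\gamma$, says $\mathsf{go}$ in the first $n-1$ steps, and outputs $b$ in step $n$.

Reaching $\mathsf{goal}$ requires both insiders to give answers on their configurations. If both do, the attempt ends in $\mathsf{goal}$ or $\mathsf{lose}$. Let $p_i$ and $p'_i$ be the distributions of the answers of agents 1 and 2 on $\gamma_i$, conditional on an answer being given. They are well defined because $W>0$. For each of our pairs, $W>E/2$ implies that independent answers drawn from the corresponding distributions win with probability greater than $\frac12$.

On $(\gamma_0,\gamma_0)$, winning answers are equal and have bit $1$. So some answer $a=(n,1)$ has $p_0(a)>\frac12$. Let $k$ be the first time at which the head is beyond cell $n$.

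Consider a pair $(\gamma_i,\gamma_i)$, or a pair $(\gamma_i,\gamma_{i+1})$ with $i<k$. On such a pair, the coalition loses if exactly one insider answers $a$. If the insiders answer $a$ with probabilities $p$ and $p'$, then

$$\tfrac12<pp'+(1-p)(1-p')=\tfrac12+2\big(p-\tfrac12\big)\big(p'-\tfrac12\big).$$

Hence $p>\frac12$ if and only if $p'>\frac12$. It follows in turn that

$$p_0(a),\ p'_1(a),\ p_1(a),\ \dots,\ p'_k(a),\ p_k(a)$$

all exceed $\frac12$. But the prefix of $\gamma_k$ of length $n$ is headless, so agent 1's answer $a$ loses on $(\gamma_k,\gamma_k)$. This contradiction proves the claim.

Eve knows the history, so she can choose such a pair at the start of every attempt. Summing over attempts shows that $\mathsf{goal}$ is reached with probability at most $\frac12$.

Finally, chain $\ell$ copies of the structure, with the goal of each copy starting the next. Almost-sure winning is preserved in the bounded case. In the unbounded case the argument applies after every history, so the value is at most $2^{-\ell}$. Choose $\ell$ with $2^{-\ell}\le\varepsilon$. ∎

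## 7 Consequences for the Analysis of Collusion

By Remark 1, Theorems 2 and 3 apply to $A$-cast systems. They need only one initial state and one coalition operator with a reachability goal. They use neither the initial information forks nor the nested operators of [3].

A security analyst may only want to know whether an attack is very likely or very unlikely to succeed. With enough colluding agents, this too is impossible on public structures.

**Corollary 1.** For every $\varepsilon\in(0,\frac12)$ there is an $n$ such that no algorithm distinguishes $\mathrm{val}(M)\ge1-\varepsilon$ from $\mathrm{val}(M)\le\varepsilon$, for public iCGS $M$ with $2n$ insiders and one outsider.

*Proof.* Play $n$ copies of a structure from the proof of Theorem 2 in sequence. Each copy has its own pair of insiders, who have only one enabled action during the other copies. The coalition wins if all copies end and more than half of them end in their goal.

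Suppose that one copy has value at least $\frac12+\varepsilon_0$. For a suitable word, the strategies from Lemma 4 end a copy within a bounded time. They win it with probability at least $\frac12+\frac{\varepsilon_0}2$, conditional on any past.

Suppose instead that one copy has value at most $\frac12-\varepsilon_0$. When a copy starts, its insiders have no private history. Their continuation strategies are therefore determined by the public history. Eve can hold their conditional winning probability to at most $\frac12-\frac{\varepsilon_0}2$.By Azuma's inequality, the value of the whole structure is at least $1-\exp(-n\varepsilon_0^2/8)$ in the first case, and at most $\exp(-n\varepsilon_0^2/8)$ in the second. ∎

These results concern plays of unbounded length. For a fixed number of rounds, the value is definable in the first-order theory of the reals and can be computed.

They also depend on the colluders being separated. Suppose that insiders with a common view share an unlimited supply of secret random bits. They then act as one player. The threshold problem for public structures becomes decidable [15], and so does almost-sure reachability in the setting of Theorem 3 [6]. Granting the attackers such a supply gives an upper bound on their success, and on public structures this bound is computable. Theorem 2 shows that no computable bound is always close to the true value.

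## 8 Related Work and Conclusions

The closest work is on **teams without shared randomness** [11, 12], which carries the team-maxmin value of von Stengel and Koller [28] over to concurrent games. Theorem 2 shows that the decidability of the threshold problem in [11] is lost once players can use private memory of their own unobserved actions.

**Secret correlation** through imperfectly observed actions was studied in repeated games by Lehrer [22] and by Gossner and Tomala [19]. Our results show that, in the presence of states, its worth to a coalition cannot be computed.

**Undecidability with observed states** is known for the existence of constrained Nash equilibria [10, 27]. There the players have different objectives, and the reductions use exact equilibrium conditions. Inapproximability is known for probabilistic automata and partially observable decision processes [14, 24], where the state is hidden. Theorem 2 has observed states, a single zero-sum reachability objective and a constant gap.

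Several **ingredients** of our proofs come from earlier work.

- Delivering private signals through private inputs and a public announcement follows Lehrer and Sorin [23].
- The tag is a simple form of information checking, in the sense of Rabin and Ben-Or [26].
- Checking one agent against a separated partner is the principle of multi-prover proofs [5].
- Step 1 of Lemma 3 is a fooling-set argument, as in communication complexity.
- The chain of configurations in Theorem 3 descends from Peterson and Reif [25]. Its one-bit form resembles the consensus games of Berwanger and van den Bogaard [8].

The new steps are the linear rigidity bound and its use to prevent the insiders from accumulating secrets over an unbounded play.

Three questions remain for **future work**. We do not know whether almost-sure winning, or having value $1$, is decidable on public structures under Definition 2. We do not know whether two insiders suffice for the gap in Corollary 1. Finally, Theorem 1 uses the fact that Eve's actions are unobserved, and we leave open the case in which they are public.
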